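# Which balance does spike-timing-dependent plasticity need? A criterion and the exact sparse-limit capacity for slow weight-dependent rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive spike-timing-dependent plasticity (STDP) loses its storage capacity in a large network unless long-term potentiation (LTP) and long-term depression (LTD) are precisely balanced. We determine what replaces this requirement when plasticity depends on the synaptic weight. We treat all smooth soft-bounded rules with a finite time window that act only when both neurons fire and whose equilibrium STDP window peaks at the retrieval delay. Any number of spikes may interact. The $N$ neurons learn independent patterns of small firing rate $f$, the learning rate is of order $1/N$, and the synapses have adapted to earlier activity.

For three networks we prove a necessary and sufficient condition for replaying a whole sequence of length proportional to $N$, and we find the exact leading term of the capacity as $f\to0$. Every rule in the class that sums over spike pairs satisfies the condition, *whatever its imbalance*. With a fixed threshold, and couplings equal to the accumulated weight changes, its capacity is $\Gamma/(2f\ln(1/f))$, as under precise balance. Here $\Gamma$ depends only on the shape of the window. With activity control, and couplings equal to the weights, the capacity is smaller by a factor $e$. An arbitrarily small postsynaptic triplet term makes both capacities zero. Normalizing the incoming weights restores the second capacity for every rule in the class.

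## Keywords

spike-timing-dependent plasticity; weight dependence; storage capacity; spatio-temporal patterns; sparse coding; triplet rule

## 1 Introduction

Experiments show that the order of pre- and postsynaptic spikes decides whether a synapse undergoes long-term potentiation (LTP) or long-term depression (LTD) (Markram et al., 1997; Bi and Poo, 1998). This spike-timing-dependent plasticity (STDP) is a natural way to store sequences. Matsumoto and Okada (2002a) found that additive STDP acts like the covariance rule when LTP and LTD cancel exactly. An imbalance that is redrawn at every event with mean zero is also tolerated (Matsumoto and Okada, 2002b). A systematic imbalance $\epsilon$ is not. By statistical neurodynamics and simulation, Matsumoto and Okada (2002c) found that the capacity per neuron falls as $1/(N\epsilon)$, so the number of stored patterns stops growing with the number $N$ of neurons. This leaves their motivating question open: can STDP store long sequences without a tuned balance?

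Weight dependence is a candidate mechanism, because it drives a synapse to a weight at which LTP and LTD cancel on average (van Rossum et al., 2000; Rubin et al., 2001). Signal-to-noise analyses indicate that such soft bounds lengthen memory without tuning (Fusi and Abbott, 2007; van Rossum et al., 2012). Cancellation on average is not enough for a network, however. Synapses onto one neuron share its spike train, and the resulting correlations can destroy retrieval, except for special rules (Chechik et al., 2001; Savin et al., 2013). Recent mean-field theories of online learning either use a covariance rule (Pereira-Obilinovic et al., 2023) or combine weight-dependent STDP with normalization of the incoming weights (Stubenrauch et al., 2025). We know of no earlier proof that a network can replay a sequence of length proportional to $N$ with imbalanced STDP, and of no criterion that decides which nonlinear rules can.

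In this paper we give such a criterion for the slow soft-bounded rules and sparse independent patterns defined in section 2. Call a rule *postsynaptically neutral* if, at its equilibrium weight, every finite pattern of postsynaptic spikes causes zero mean plasticity when the presynaptic neuron fires at random. Presynaptic neutrality is defined symmetrically. Our result is the following table, in which $f$ is the firing rate and $\Gamma$ is an explicit shape factor of the STDP window.

| Network | The capacity is positive exactly when | Capacity as $f\to0$ |
|---|---|---|
| I. Fixed threshold, accumulated weight changes | the rule is neutral on both sides | $\Gamma/(2f\ln(1/f))$ |
| II. Activity control, weights | the rule is postsynaptically neutral | $\Gamma/(2ef\ln(1/f))$ |
| III. Activity control, normalized weights | always | $\Gamma/(2ef\ln(1/f))$ |

Neutrality consists of one balance condition for each shape of spike cluster, and weight dependence enforces one linear relation among these conditions. A rule that sums over spike pairs has only one condition to satisfy, so it works at any imbalance. A rule with a postsynaptic triplet term has more, and no adjustment of the LTD magnitude satisfies them all.

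The scale $1/(2f\ln(1/f))$ is known from the covariance rule and from optimal couplings (Tsodyks and Feigel'man, 1988; Gardner, 1988). Optimized exponential forgetting, which is the source of the factor $e$, goes back to Mézard et al. (1986) and Derrida and Nadal (1987). Two difficulties separate these calculations from our theorem. First, the nonlinear part of each weight is as large as the trace of one memory. We control it as a matrix, using the four-cycle method of Chung et al. (1989). Second, replay lasts for a number of steps proportional to $N$, and the errors depend on the couplings. We control all small error sets at once, following Newman (1988) and Komlós and Paturi (1988), in a way that preserves the exact constant. The cross-talk noise is not assumed to be Gaussian.

Section 2 defines the model. Section 3 analyzes the cases where neutrality holds and where it fails. Section 4 gives the main theorem and its consequences, and section 5 discusses them. The Appendix derives the estimates used in section 3.

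## 2 Model

We consider $N$ neurons with states $x_i(t)\in\{0,1\}$, updated synchronously from the potentials

$$u_i(t)=\sum_{j\ne i}J_{ij}x_j(t).\tag{1}$$

We identify a state with its set of active neurons and write $|x|=\sum_i|x_i|$.

During learning, neuron $i$ follows a spike train $(\xi_i^\mu)_{\mu\le p}$. The $\xi_i^\mu\in\{0,1\}$ are independent and equal $1$ with probability $f$. The patterns with $\mu\le0$ are earlier activity. The sequence to be replayed is $\xi^1,\dots,\xi^p$, where $p=\lfloor\alpha N\rfloor$ and $\alpha$ is the loading rate.

Fix $r\ge1$, put $W=\{-r,\dots,0\}$, and let $a_i^\mu=(\xi_i^{\mu+n})_{n\in W}$ be the window of recent spikes of neuron $i$. Every synapse obeys

$$w_{ij}^\mu=\Pi\big[w_{ij}^{\mu-1}+\lambda H(w_{ij}^{\mu-1};a_i^\mu,a_j^\mu)\big],\qquad\lambda=\beta/N,\tag{2}$$

where $\Pi$ clips to $[0,1]$ and $\beta>0$. This scale of the learning rate makes the forgetting time proportional to $N$.

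Let $e_n$ be the window with a single spike at $n$. An isolated spike pair in which the postsynaptic spike lags by $d$ steps produces the plasticity

$$c_d(w)=\sum_{n-m=d}H(w;e_n,e_m).$$

This is the STDP window, and it vanishes for $|d|>r$. We make three assumptions on $H$, which does not depend on $f$ or $N$.

- **(H1)** $H(w;a,b)=0$ if $a=0$ or $b=0$.
- **(H2)** $H$ is $C^3$ in $w$ and $\partial_wH\le0$. For some $n,m$, $\partial_wH(w;e_n,e_m)<0$ on $[0,1]$.
- **(H3)** $\sum_dc_d(w_0)=0$ for some $w_0\in(0,1)$, and $c_1(w_0)>c_d(w_0)$ for all $d\ne1$.

We abbreviate $c_d=c_d(w_0)$ and define

$$\Gamma=c_1^2\Big/\sum_dc_d^2.$$

By (H2), for small $\lambda$ every step of (2) is nonexpanding and infinitely many steps are uniform contractions. Thus $w_{ij}^\mu$ is a stationary function of the two spike trains, independent of the weights in the remote past.

A *pair rule* is a rule that is bilinear in $(a,b)$. For example, for any $\epsilon>-1$,

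$$H(w;a,b)=(1-w)\,a_0b_{-1}-(1+\epsilon)\,w\,b_0\,\frac1r\sum_{l=1}^ra_{-l}\tag{3}$$

satisfies (H1)–(H3) with $w_0=1/(2+\epsilon)$ and $\Gamma=r/(r+1)$. For $r=1$ it is the imbalanced rule of Matsumoto and Okada (2002c) with soft bounds.

The couplings are frozen during retrieval. We study three networks.

- **Network I.** The coupling $J_{ij}=w_{ij}^p-w_{ij}^0$ is the sum of the changes caused by the sequence, so $w_{ij}$ acts as an internal variable of the synapse. Neuron $i$ fires if $u_i\ge\theta$, where $\theta$ is a constant that does not depend on the patterns. This is the retrieval scheme of Matsumoto and Okada.
- **Network II.** Here $J_{ij}=w_{ij}^p$. The $\lfloor fN\rfloor$ neurons with the largest potentials fire, and ties are broken by index.
- **Network III.** This is network II with $J_{ij}=w_{ij}^p-(N-1)^{-1}\sum_{l\ne i}w_{il}^p$, the neuronal regulation of Chechik et al. (2001).

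A loading rate $\alpha$ is *storable* if there is a $\beta$, and in network I a threshold for each $N$, such that the trajectory from $x(1)=\xi^1$ satisfies

$$\mathrm{Prob}\big[\,|x(t)-\xi^t|\le fN/2\ \text{ for all }1\le t\le p-r\,\big]\to1\qquad(N\to\infty).$$

The storage capacity $\alpha_C$ is the supremum of the storable rates, or $0$ if there are none.

Throughout, $K=fN$, $\ell=\ln(1/f)$, and $f$ is small. Constants $C$ depend only on $H$. The symbols $O$ and $o$ refer to $N\to\infty$ at fixed $f,\alpha,\beta$, and "w.h.p." means with probability tending to $1$ in this limit. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and $\bar\Phi$ for the upper tail of the standard normal law.

## 3 Theory

### 3.1 Neutrality and the Internal Potential

Let $\bar H(w)$ be the mean of $H(w;a,b)$ over independent random windows. By (H1), $f^{-2}\bar H$ and its derivative are within $Cf$ of $\sum_dc_d(w)$ and its derivative. Hence $\bar H$ has a unique zero $w_*\in(0,1)$, with $|w_*-w_0|\le Cf$. The rate $\kappa=-\bar H'(w_*)$ lies between $f^2/C$ and $Cf^2$.

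Put $a_S=\prod_{n\in S}a_n$. The rule at equilibrium is $h(a,b)=H(w_*;a,b)=\sum h_{SS'}a_Sb_{S'}$, summed over nonempty $S,S'\subset W$, with $|h_{SS'}|\le C$. Since $h$ has mean zero,

$$h=h^\circ+g+\tilde g,\qquad h^\circ(a,b)=\sum_{S,S'}h_{SS'}\big(a_S-f^{|S|}\big)\big(b_{S'}-f^{|S'|}\big),\tag{4}$$

where $g(a)=\mathrm E_b\,h(a,b)$ and $\tilde g(b)=\mathrm E_a\,h(a,b)$.

For a finite set $P$ of spike times, let $G(P)$ be the sum of $g$ over all windows of the train $P$. The rule is **postsynaptically neutral** if $G(P)=0$ for every $P$. It is **presynaptically neutral** if the same holds for $\tilde g$.

This is a finite set of conditions. Translate each monomial of $g$ so that its last spike is at time $0$, and collect terms to obtain

$$g^\flat(a)=\sum_{0\in S\subset W}g_Sa_S .$$

Then $G(P)=\sum_Sg_Sn_S(P)$, where $n_S(P)$ counts the translates of $S$ contained in $P$. By induction on $|S|$, the rule is postsynaptically neutral if and only if all $2^r$ numbers $g_S$ vanish. The equilibrium supplies one relation among them:

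$$\sum_Sg_Sf^{|S|}=\bar H(w_*)=0.\tag{5}$$

Since $|g_S|\le Cf$, equation (5) gives $|g_{\{0\}}|\le Cf^2$, and hence $\|g^\flat\|_2\le Cf^2$. We define $\tilde g^\flat$ in the same way.

Next we describe the couplings. Put $\rho=1-\lambda\kappa$ and $\tau=1/(\beta\kappa)$. Let $k_\mu=0$ for $\mu>p$, and for $\mu\le p$ let

$$k_\mu=\begin{cases}\rho^{p-\mu}-\rho^{-\mu}\,\mathbf 1_{\mu\le0}&\text{in network I},\\ \rho^{p-\mu}&\text{in networks II and III}.\end{cases}\tag{6}$$

Then $|k_\mu|\le1$, the total variation of $k$ is at most $4$, $k_1\to e^{-\alpha/\tau}$, and

$$\Lambda=\lim_{N\to\infty}\frac1N\sum_\mu k_\mu^2=\begin{cases}\tau(1-e^{-\alpha/\tau})&\text{in network I},\\ \tau/2&\text{in networks II and III}.\end{cases}\tag{7}$$

Define $M_{ii}=0$ and

$$M_{ij}=\sum_\mu k_\mu h^\circ(a_i^\mu,a_j^\mu),\qquad D_i=\sum_\mu k_\mu(g-g^\flat)(a_i^\mu).$$

By summation by parts, $D_i$ is a combination, with coefficients at most $Cf$, of boundedly many sums

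$$\sum_\mu(k_{\mu+l}-k_\mu)(a_i^\mu)_S,\qquad0\in S,\quad1\le l\le r.\tag{8}$$

In particular $|D_i|\le Cf$. The following proposition, proved in the Appendix, reduces the nonlinear rule to these linear quantities.

**Proposition 1.** *In each network, for every state $x$,*

$$u_i/\lambda=\omega(x)+(Mx)_i+(X_i+D_i)|x|+(Tx)_i+(Ex)_i-J_0x_i,\tag{9}$$

*where $\omega(x)$ does not depend on $i$ and the following hold.*

*(a) W.h.p. $\|E\|=o(N)$, $\|T\|\le Cf^{3/2}N$ and $\|T\xi^1\|=o(N^{3/2})$.*

*(b) In networks I and II, $X_i$ is a fixed function of the train of neuron $i$. It equals $\sum_\mu k_\mu g^\flat(a_i^\mu)+O(1)$ in $L^4$, and it is zero if the rule is postsynaptically neutral. In network III, $X_i=-(M\mathbf 1)_i/(N-1)$ and $D_i$ is replaced by $0$.*

*(c) $J_0=w_*/\lambda+O(1)$ in network II, and $J_0=0$ otherwise.*

*(d) In network I, $\omega(x)=\sum_j(\tilde X_j+\tilde D_j)x_j$, where $\tilde X_j$ and $\tilde D_j$ are the presynaptic counterparts of $X_j$ and $D_j$.*

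We also need two estimates on $M$. The long-run variance of $h^\circ$ is

$$v=\sum_{|d|\le r}\mathrm E\big[h^\circ(a_1^0,a_2^0)\,h^\circ(a_1^d,a_2^d)\big].$$

The terms of (4) with $|S|=|S'|=1$ contribute $f^2(1-f)^2\sum_dc_d(w_*)^2$. The other terms have $L^2$ norm at most $Cf^{3/2}$. Therefore

$$\Big|f^{-2}v-\sum_dc_d^2\Big|\le C\sqrt f.\tag{10}$$

Put $\sigma^2=v\Lambda/f$. For deterministic sets $A,B$ of neurons and $I$ of times, let

$$Z(A,B,I)=\sum_{\mu\in I}k_\mu\sum_{i\in A,\ j\in B,\ j\ne i}h^\circ(a_i^\mu,a_j^\mu).$$

**Lemma 1.** *Let $|B|\ge K/2$ and $i\notin B$, and let $I$ omit at most $C$ times. With probability $1-O(N^{-2})$ over the trains in $B$, the conditional distribution function of $Z(\{i\},B,I)/\sqrt{K|B|}$ is within $o(1)$ of that of $\mathcal N(0,\sigma^2)$. The bounds are uniform in $B$ and $I$.*

**Lemma 2.** *Let $|A|\le s$, $|B|\le s'$ and $fs\ge1$. If $C|\zeta|s\le1$ and $Cf\zeta^2ss'\le1$, then for large $N$ and every $I$,*

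$$\mathrm E\,e^{\zeta Z(A,B,I)}\le\exp(C\zeta^2ss'K\sigma^2).$$

Both lemmas are proved in the Appendix.

For $1\le t\le p-r$, let $W_t=[t-r,t+r]\cup[p-r,p]$ and split

$$(M\xi^t)_i/K=m_i^t+z_i^t.$$

The *signal* $m_i^t$ collects the times $\mu$ whose window meets $W_t$. The *cross-talk noise* $z_i^t$ collects the rest. Call a neuron *silent* if it has no spike in $[t-r,t+r]$, and of *type $d$* if its only spike there is at $t+d$. W.h.p. the following hold for all $t$.

- **(S1)** Every spike pattern on $W_t$ occurs in its expected fraction of the neurons, up to $o(1)$. In particular $|\xi^t|=K+o(N)$, and at most $Cf^2N$ neurons fire twice or more in $[t-r,t+r]$.
- **(S2)** The signal is within $Cfk_t+o(1)$ of $k_tc_d$ for neurons of type $d$, and of $0$ for silent neurons.
- **(S3)** Among the neurons outside $\xi^t$ with any given spike pattern on $W_t$, the empirical distribution function of $z_i^t$ is within $o(1)$ of that of $\mathcal N(0,\sigma^2)$.

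Hoeffding's inequality gives (S1). It also shows that $K^{-1}\sum_j\xi_j^t\big((a_j^\mu)_{S'}-f^{|S'|}\big)$ is uniformly within $o(1)$ of its mean. This mean is $0$ if the window at $\mu$ misses $t$. It is $1-f$ if $S'=\{t-\mu\}$, and it lies in $[0,f]$ otherwise. Substituting in (4), and using $k_\mu=k_t+o(1)$ for $t\le\mu\le t+r$, gives (S2).

For (S3), condition on all spikes in $W_t$ and then on the trains of the neurons in $\xi^t$. The $z_i^t$ with $i\notin\xi^t$ are then independent and identically distributed. Lemma 1, the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound over $t$ give the claim.

### 3.2 The Case where Neutrality Holds

In this subsection the rule is neutral on both sides in network I, postsynaptically neutral in network II, and arbitrary in network III. Put $s=\lceil K/\ell^2\rceil$. We first show that errors do not accumulate.

**Proposition 2.** *Fix $\gamma>0$, and let $f$ be small enough, depending on $H$ and $\gamma$. Suppose that for large $N$ there are levels $\vartheta_t$, $1\le t\le p-r$, with*

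$$\max\Big\{\sigma\sqrt{2\ell},\ k_t\max_{d\ne1}c_d\Big\}+8\gamma\le\vartheta_t\le k_tc_1-8\gamma,\tag{11}$$

*where $\vartheta_t=\theta/(\lambda K)$ in network I. Then w.h.p., for all these $t$, every state within distance $20s$ of $\xi^t$ is mapped to a state within distance $20s$ of $\xi^{t+1}$.*

*Proof.* By (11), $\sigma^2\le C/\ell$. For $|A|=s$, Lemma 2 therefore gives

$$\mathrm{Prob}\big[|Z(A,B,I)|\ge ys\big]\le2\exp\big(-\zeta ys+C\zeta^2ss'K/\ell\big).$$

We apply this in three ways. In the first two, $I$ contains all times. In the third we condition on $\xi^t$ and use only the times that enter $z_i^t$.

| $B$ | $A$ | $y$ | $\zeta$ | Bound on the log of the number of choices |
|---|---|---|---|---|
| any set of size at most $20s$ | any | $\gamma K$ | $50\ell/(\gamma K)$ | $42\ell s$ |
| all neurons | any | $\gamma(N-1)$ | $3\ell/(\gamma N)$ | $2\ell s$ |
| $\xi^t$, of size at most $2K$ | any subset of $\xi^t$ | $\gamma K$ | $\sqrt\ell/K$ | $3s\ln\ell$ |

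For small $f$, each row satisfies the hypotheses of Lemma 2, and the positive term in the exponent is at most $Cs$. In each row $\zeta ys$ exceeds the last column by at least $\gamma\sqrt\ell\,s/2$. Hence w.h.p. $|Z|<ys$ for all these choices and all $t$. For each such $B$, fewer than $s$ eligible neurons have $Z(\{i\},B,I)>y$, and fewer than $s$ have $Z(\{i\},B,I)<-y$.

Now let $|x-\xi^t|\le20s$, so that $|x|\le2K$. We discard the following neurons.

1. Those with $|(M(x-\xi^t))_i|>2\gamma K$. The first row, applied to $x\setminus\xi^t$ and $\xi^t\setminus x$, shows that there are at most $4s$.
2. Those with $|X_i|>\gamma$. There are none in networks I and II, and at most $2s$ in network III by the second row.
3. Those in $\xi^t$ with $|z_i^t|>\gamma$. There are at most $2s$ by the third row.
4. Those with $|((T+E)x)_i|>\gamma K$. There are at most $2K\|T+E\|^2/(\gamma K)^2\le Cf^2N/\gamma^2$.
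5. Those with two or more spikes in $[t-r,t+r]$. There are at most $Cf^2N$.
6. Silent neurons with $z_i^t>\sigma\sqrt{2\ell}+\gamma$, and neurons of type $d\ne0$ with $|z_i^t|>\gamma$. By (S3) there are at most $CKe^{-\gamma^2/2\sigma^2}+o(N)\le CKf^{\gamma^2/C}$.

For small $f$ the last three groups contain at most $s$ neurons in total. So at most $9s$ neurons are discarded.

Three terms of (9) remain. We have $|D_i||x|/K\le Cf$. In network II, $|J_0|/K\le C/\ell$, because $1/(\lambda K)=\kappa\tau/f=2\kappa\sigma^2/v$. In network I, $|\omega(x)|/K\le Cf$.

Let $\hat u_i=u_i/(\lambda K)$ in network I, and $\hat u_i=(u_i/\lambda-\omega(x))/K$ otherwise. For every neuron that we kept, (S2) shows that $\hat u_i-z_i^t$ is within $6\gamma$ of $k_tc_d$, or of $0$ if the neuron is silent. By (11), such a neuron has $\hat u_i\ge\vartheta_t$ exactly when it is of type $1$. Thus the set $\{i:\hat u_i\ge\vartheta_t\}$ is within $9s$ of $\xi^{t+1}$.

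In network I this set is the next state. In networks II and III the next state contains this set or is contained in it, and their sizes differ by at most $9s+o(N)$. The total error is at most $20s$. ∎

The noise level in (11) cannot be improved.

**Proposition 3.** *Fix $\delta\in(0,1/2)$, and let $f$ be small enough, depending on $H$ and $\delta$. Suppose that $e^{-\alpha/\tau}c_1\le(1-2\delta)\sigma\sqrt{2\ell}$. Then, from $x(1)=\xi^1$ and for any threshold, $|x(2)-\xi^2|>K/2$ with probability at least $1/2-o(1)$.*

*Proof.* Consider the neurons with no spike in $W_1$ except possibly at time $2$. They include a fraction at least $1-Cf$ of the targets ($\xi_i^2=1$) and of the non-targets.

For these neurons the terms of (8) with $\mu\in(-r,0]\cup(p-r,p]$ vanish. The other coefficients in (8) have sum of squares $O(1/N)$. Hence, for all but $o(N)$ of them, $D_i$ is a common constant plus $o(1)$. By Proposition 1(a), $((T+E)\xi^1)_i=o(N)$ for all but $o(N)$ neurons.

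In network III, Lemma 1 shows that $X_i$ converges in law to $\mathcal N(0,f\sigma^2)$. The expected number of neurons with $|X_i|>\sigma$ is $(2\bar\Phi(f^{-1/2})+o(1))N\le s/2$. With probability at least $1/2$ there are at most $s$ of them.

Finally, the hypothesis gives $Cfk_1\le\sigma$ in (S2). So, apart from at most $2s$ exceptions, the neurons under consideration satisfy

$$\big|u_i/(\lambda K)-\omega'-k_1c_1\xi_i^2-z_i^1\big|\le3\sigma$$

for a common number $\omega'$. Compare $u_i/(\lambda K)$ with the level $\omega'+(1-\delta)\sigma\sqrt{2\ell}$. By (S3), for small $f$ the number of non-targets above this level is at least

$$\tfrac12N\,\bar\Phi\big((1-\delta)\sqrt{2\ell}+4\big)-2s\ge K,$$

and the number of targets below it is at least

$$K(1-Cf)\big(1-\bar\Phi(\delta\sqrt{2\ell}-4)\big)-2s\ge3K/4.$$

If any neuron of the second group fires, then every neuron of the first group fires. So one of the two groups is entirely wrong. ∎

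### 3.3 The Case where Neutrality Fails

**Proposition 4.** *Let $\alpha,\beta>0$ and the threshold be arbitrary, and let $x(1)=\xi^1$.*

*(a) If the rule is not postsynaptically neutral, then in networks I and II, w.h.p. $|x(2)-\xi^2|\ge K-o(N)$.*

*(b) If it is postsynaptically but not presynaptically neutral, then in network I the probability that $|x(2)-\xi^2|>K/2$ stays bounded away from $0$.*

*Proof.* (a) Expand $g^\flat$ in the orthogonal monomials $\prod_{n\in S}(a_n-f)$. For $0\in S\subset W$, let $\hat g_S$ be the total coefficient of the translates of $S$. The long-run variance of $g^\flat$ is then

$$v^\flat=\sum_S\hat g_S^2\,(f(1-f))^{|S|}.$$

For a largest $S$ with $g_S\ne0$ we have $\hat g_S=g_S$, so $v^\flat>0$.

By the central limit theorem for $r$-dependent variables, the independent variables $X_i/\sqrt N$ converge in law to $\mathcal N(0,\Lambda v^\flat)$. The limit is the same given $\xi_i^2$, since one spike changes $\sum_\mu k_\mu g^\flat(a_i^\mu)$ by $O(1)$. The term $X_i|\xi^1|$ in (9) is therefore of order $N^{3/2}$. All other terms that depend on $i$ are $o(N^{3/2})$ for all but $o(N)$ neurons. For $M$, this holds because the signal is bounded and $\mathrm E(z_i^1)^2=O(1)$.

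Consequently the empirical laws of $(u_i/\lambda-\omega)/(K\sqrt N)$ among the targets and among the non-targets have the same continuous limit. If a fraction $q$ of the targets fire, then so does a fraction $q+o(1)$ of the non-targets. The error is $N\big(f(1-q)+(1-f)q\big)+o(N)\ge K-o(N)$.

(b) By the same argument, the independent variables $\tilde X_j\xi_j^1$ have variance asymptotic to a positive multiple of $N$, and their fourth moments are $O(N^2)$. By Lyapunov's theorem, $K^{-1}\sum_j\tilde X_j\xi_j^1$ minus its mean has a nondegenerate Gaussian limit. So for every constant $L$, the event $|\omega(\xi^1)-\theta/\lambda|>LK$ has probability bounded away from $0$.

Here $X_i=0$. By (S1)–(S3) we can choose $L$ so that w.h.p. $|u_i/\lambda-\omega(\xi^1)|\le LK$ for three quarters of the targets and three quarters of the non-targets. On the event above, either all of these neurons fire or none does. ∎

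## 4 Results

Put

$$\alpha_0=\frac{\Gamma}{2f\ln(1/f)}.$$

**Theorem.** *Let $H$ satisfy (H1)–(H3), and let the capacities be defined as in section 2, with learning rates $\beta/N$. There is $f_0>0$ such that the following hold for $f<f_0$.*

1. *In network I, $\alpha_C>0$ if and only if the rule is both postsynaptically and presynaptically neutral. In that case $\alpha_C\sim\alpha_0$.*
2. *In network II, $\alpha_C>0$ if and only if the rule is postsynaptically neutral. In that case $\alpha_C\sim\alpha_0/e$.*
3. *In network III, $\alpha_C>0$ for every rule, and $\alpha_C\sim\alpha_0/e$.*

*Here $\sim$ means that the ratio tends to $1$ as $f\to0$ through the values at which the condition holds.*

*Proof.* If the condition fails, Proposition 4 gives $\alpha_C=0$. Suppose that it holds. By (10), up to a factor within $C\sqrt f$ of $1$,

$$\frac{e^{-2\alpha/\tau}c_1^2}{2\ell\sigma^2}=\frac{\alpha_0}{\alpha}\,\Theta(\alpha/\tau),\qquad\Theta(y)=\begin{cases}ye^{-y}/(e^y-1)&\text{in network I},\\ 2ye^{-2y}&\text{in networks II and III}.\end{cases}\tag{12}$$

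Let $\Theta_*=\sup_{y>0}\Theta(y)$. In network I, $\Theta_*=1$, approached as $y\to0$. In the other networks, $\Theta_*=1/e$, attained at $y=1/2$. Fix $\eta\in(0,1)$.

If $\alpha\ge(1+\eta)\Theta_*\alpha_0$, then by (12) Proposition 3 applies for every $\beta$, with $\delta$ depending only on $\eta$. So $\alpha$ is not storable when $f$ is small.

Now let $\alpha=(1-\eta)\Theta_*\alpha_0$. Choose $y$, independent of $f$, with $\Theta(y)>(1-\eta)\Theta_*$. In network I, also take $y$ so small that $e^{-y}c_1>\max_{d\ne1}c_d$. Choose $\beta$ so that $\alpha/\tau=y$. We have $e^{-y}-o(1)\le k_t\le1$. By (12) and (H3), condition (11) holds with some $\gamma$ independent of $f$, and in network I it holds with a level independent of $t$. Proposition 2 and induction on $t$ show that $\alpha$ is storable when $f$ is small. ∎

The proof gives more than the definition requires. At any fixed fraction below $1$ of the stated capacity, the relative error stays below about $20/\ln^2f$ during the whole replay. Replay can start at any point of the sequence, from any cue within that distance.

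Our first consequence answers the question raised in section 1.

**Corollary 1.** *Every pair rule satisfying (H2) and (H3) is neutral on both sides. In particular, for every $\epsilon>-1$, rule (3) has*

$$\alpha_C\sim\frac r{r+1}\cdot\frac1{2f\ln(1/f)}$$

*in network I, and $1/e$ times this capacity in networks II and III.*

*Moreover, let $\mathcal E\subset(-1,\infty)$ be compact. There is $c>0$ such that, for small $f$, a single learning rate and a single threshold store $\alpha=c/(f\ln(1/f))$ in network I for each $\epsilon\in\mathcal E$.*

*Proof.* For a pair rule $g$ is linear, so only $g_{\{0\}}$ can be nonzero. Equation (5) makes it zero. The same holds for $\tilde g$.

For the last statement, let $c_-$ be the minimum of $c_1=(1+\epsilon)/(2+\epsilon)$ on $\mathcal E$. Take $c=c_-^2/100$ and $\theta=\lambda Kc_-/2$. Since $\kappa=(2+\epsilon)f^2$, one $\beta$ gives $\alpha/\tau\le1/10$ on all of $\mathcal E$. Then $k_tc_1\ge0.9c_-$ for large $N$. Also $v\le2f^2$ and $\Lambda\le\alpha$, so $\sigma\sqrt{2\ell}\le c_-/5$. Thus (11) holds with $\gamma=c_-/40$, and the constants in Proposition 2 are uniform on $\mathcal E$. ∎

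For comparison, apply a precisely balanced additive pair rule to $\xi^1,\dots,\xi^p$ and retrieve with a fixed threshold. Its potentials have the form (9) with $k_\mu=\mathbf 1_{1\le\mu\le p}$ and $X=\tilde X=T=E=0$. Section 3.2 applies with $\Lambda=\alpha$ and $k_1=1$, and gives $\alpha_C\sim\alpha_0$. In network I, an imbalance therefore costs nothing to leading order. For large $r$, the capacity of rule (3) approaches the value $1/(2f\ln(1/f))$ that Gardner (1988) found for optimal couplings.

The relative magnitude of LTP and LTD is equally irrelevant for rules that are not bilinear.

**Corollary 2.** *Let $H=F_+(w)P_+(a,b)-(1+\epsilon)F_-(w)P_-(a,b)$, with $P_\pm\ge0$ and $F_\pm>0$ on $(0,1)$. As long as (H1)–(H3) hold, neither the neutrality of the rule nor $\Gamma$ depends on $\epsilon$ or $F_\pm$.*

*Proof.* Since $\bar H(w_*)=0$, the function $h$ is a positive multiple of $P_+/\mathrm EP_+-P_-/\mathrm EP_-$. Likewise $(c_d)$ is a positive multiple of the difference between the pair windows of $P_+$ and $P_-$, each normalized to sum $1$. ∎

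What does matter is how spikes interact. The next result concerns triplet terms of the kind introduced by Pfister and Gerstner (2006).

**Corollary 3.** *Take a pair rule satisfying (H2) and (H3), with $r\ge2$, and let $\varepsilon_3>0$ be arbitrarily small. For small $f$:*

*(a) Adding the post-pre-post potentiation $\varepsilon_3(1-w)\,a_{-2}b_{-1}a_0$ gives $\alpha_C=0$ in networks I and II, and $\alpha_C\sim\alpha_0/e$ in network III.*

*(b) Adding instead the pre-post-pre depression $-\varepsilon_3w\,b_{-2}a_{-1}b_0$ gives $\alpha_C=0$ in network I, and $\alpha_C\sim\alpha_0/e$ in networks II and III.*

*Proof.* Both terms preserve (H1)–(H3) and the window $c_d$. In (a), $g_{\{-2,0\}}=\varepsilon_3f(1-w_*)\ne0$. In (b), the corresponding presynaptic coefficient is nonzero, while $g$ remains linear. ∎

## 5 Summary and Discussion

We have determined which slow soft-bounded rules satisfying (H1)–(H3) store sparse sequences of length proportional to $N$, and we have found their capacities in the sparse limit. The balance of LTP and LTD is the first of $2^r$ conditions on each side of the synapse, one for each shape of spike cluster. For pair rules it is the only condition, and weight dependence enforces it. The $1/(N\epsilon)$ collapse of the additive rule does not occur for these rules in any of the three networks.

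The proof identifies two ways to fail. Without postsynaptic neutrality, each neuron acquires a bias that exceeds the signal by a factor of order $\sqrt N$. Without presynaptic neutrality, each pattern shifts all potentials by a common random amount. Activity control removes the second effect, and normalization removes the first. Within our class of rules there is no other obstruction. The criterion can in principle be measured: hold a synapse at its equilibrium weight, drive one neuron at random, and test whether single spikes and bursts in the other neuron each leave the mean weight unchanged.

The theorem has several restrictions. It takes $N\to\infty$ before $f\to0$, so it does not give the capacity at a particular finite size or firing rate. The patterns are independent, all synapses follow the same rule, and the learning rate is of order $1/N$. Network I also requires the baseline weight to be subtracted. Finally, zero capacity in Proposition 4(b) means that the probability of success does not tend to $1$; we have not shown that it tends to $0$.

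## Appendix. Derivation of the Internal Potential and the Noise Estimates

### A.1 Expansion of One Weight

Fix $i\ne j$. Write $y_\mu=w_{ij}^\mu-w_*$, and write $\chi_\mu=\chi(a_i^\mu,a_j^\mu)$ for a function $\chi$ of two windows. In this subsection, $O(\cdot)$ holds in every $L^q$ with $q<\infty$, and the indices $n,m$ are nonnegative.

Suppose that $\chi$ has mean zero and that $\eta_n$ depends only on spikes up to time $-n-r-1$. Then for $q\ge2$,

$$\Big\|\sum_n\chi_{-n}\eta_n\Big\|_q=O(1)\Big(\sum_n\|\eta_n\|_q^2\Big)^{1/2}.\tag{13}$$

Indeed, the terms in each residue class modulo $r+1$ are martingale differences, so (13) follows from the Burkholder and Minkowski inequalities. The same bound holds with $r$ replaced by any larger fixed window length.

*Size of the fluctuation.* Let $q$ be even. Clipping does not increase $|y_\mu|$, so

$$y_\mu^q\le y_{\mu-1}^q+q\lambda\,y_{\mu-1}^{q-1}H(w_{ij}^{\mu-1};a_i^\mu,a_j^\mu)+O(\lambda^2)(|y_{\mu-1}|+\lambda)^{q-2}.$$

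In the middle term, replace the weight at time $\mu-1$ by the weight at time $\mu-r-1$. The error has the size of the last term, and the earlier weight is independent of the windows at $\mu$. We have $y\bar H(w_*+y)\le-f^2y^2/C$. Taking expectations and using stationarity gives

$$\mathrm Ey^q=O(\lambda)\,\mathrm E(|y|+\lambda)^{q-2}.$$

By induction on $q$, $y_\mu=O(\lambda^{1/2})$.

*Second-order expansion.* Put $\phi=\partial_wH(w_*;\cdot)+\kappa$, which has mean zero. Put $\psi=\frac12\partial_w^2H(w_*;\cdot)$, whose mean $\bar\psi$ satisfies $|\bar\psi|\le Cf^2$. Taylor's formula gives

$$y_\mu=\rho y_{\mu-1}+\lambda\big[h_\mu+\phi_\mu y_{\mu-1}+\psi_\mu y_{\mu-1}^2+O(|y_{\mu-1}|^3)\big].$$

Clipping is included in the last term, because it changes the weight by $O(\lambda)$ and occurs only when $|y_{\mu-1}|$ is bounded away from $0$. Iterating, we get $y_0/\lambda=\sum_n\rho^nh_{-n}+R$ with

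$$R=\sum_n\rho^n\big[\phi_{-n}y_{-n-1}+\psi_{-n}y_{-n-1}^2\big]+O(\lambda^{1/2}).$$

In the first term, substitute

$$y_{-n-1}=y_{-n-r-1}+\lambda\sum_{l=1}^rh_{-n-l}+O(\lambda^{3/2}).$$

By (13) for longer windows, $\lambda\sum_n\rho^n\phi_{-n}\sum_lh_{-n-l}$ is a bounded constant plus $O(\lambda^{1/2})$. In the second term, use $y_{-n-1}^2=y_{-n-r-1}^2+O(\lambda^{3/2})$, and then use (13) to replace $\psi$ by $\bar\psi$. This gives

$$R=\text{const}+\sum_n\rho^n\big[\phi_{-n}y_{-n-r-1}+\bar\psi\,y_{-n-r-1}^2\big]+O(\lambda^{1/2}).\tag{14}$$

In particular $R=O(1)$.

Let $h^\flat=h^\circ+g^\flat+\tilde g^\flat$. Since the sums (8) are bounded, we now have $y_\mu=\lambda\sum_n\rho^nh^\flat_{\mu-n}+O(\lambda)$. Substituting this in (14) costs $O(\lambda^{1/2})$, by (13) for the first term and by the triangle inequality for the second. Therefore

$$R=\text{const}+\sum_{n,m}A_{nm}\,\phi_{-n}h^\flat_{-m}+\sum_{n,m}A'_{nm}\,h^\flat_{-n}h^\flat_{-m}+O(\lambda^{1/2}),\tag{15}$$

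where

$$A_{nm}=\lambda\rho^{m-r-1}\mathbf 1_{m>n+r},\qquad A'_{nm}=\bar\psi\lambda^2\sum_{0\le l<\min(n,m)-r}\rho^{n+m-l-2r-2}.$$

Since $|\bar\psi|/\kappa\le C$, both arrays are bounded in absolute value by $C\lambda\rho^{\max(n,m)}$. Hence both satisfy

$$\sum_{n,m}A_{nm}^2\le C\kappa^{-2}\le Cf^{-4},\qquad\sup_m\sum_nA_{nm}^2+\sup_n\sum_mA_{nm}^2=O(\lambda).\tag{16}$$

By (13) for longer windows, the terms of (15) with $|n-m|\le r$ sum to a bounded constant plus $O(\lambda^{1/2})$. We may thus restrict (15) to $|n-m|>r$.

### A.2 Proof of Proposition 1

Split $\phi$ as in (4) into a doubly centered part, a postsynaptic part and a presynaptic part. By (H1), the last two have $L^2$ norm at most $Cf^{3/2}$. The function $h^\flat$ is already split in this way. Then (15) becomes a finite sum of quadratic forms. Each is $O(1)$ in $L^4$, by (16) and two applications of (13). The forms are of three kinds.

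*Both factors belong to the same neuron.* A form with two postsynaptic factors depends only on the train of $i$ and contains $g^\flat$. We add it to $\sum_\mu k_\mu g^\flat(a_i^\mu)$ to obtain $X_i$. Forms with two presynaptic factors enter $\tilde X_j$ in the same way.

*One factor is postsynaptic and the other is presynaptic.* These forms make up $T_{ij}$. One factor is $g^\flat$ or $\tilde g^\flat$, and the other has norm at most $Cf^{3/2}$. By $r$-dependence and (16),

$$\mathrm ET_{ij}^2\le Cf^{-4}\cdot f^4\cdot f^3=Cf^3.$$

Entries with disjoint indices are independent and have bounded fourth moments. By Chebyshev's inequality, w.h.p. $\|T\|^2\le\sum T_{ij}^2\le Cf^3N^2$.

Only boundedly many presynaptic windows contain time $1$. So, by (16), the mean of $T_{ij}\xi_j^1$ given the train of $i$ is $O(\lambda^{1/2})$ in $L^2$. Given that train, the terms for different $j$ are independent. Hence $\mathrm E(T\xi^1)_i^2=O(N)$, and likewise $\mathrm E(T\mathbf 1)_i^2=O(N)$. W.h.p. both $T\xi^1$ and $T\mathbf 1$ have norm $o(N^{3/2})$.

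*At least one factor is doubly centered.* Such a form is a finite sum of kernels

$$Q=\sum_{|n-m|>r}A_{nm}U_{nm}V_{nm},\qquad U_{nm}=\pi_1(a_i^{-n})\pi_2(a_i^{-m}),\quad V_{nm}=\pi_3(a_j^{-n})\pi_4(a_j^{-m}),$$

where $A$ stands for either array. At most one of $\pi_1,\dots,\pi_4$ is the constant $1$, and the others have mean zero. By symmetry, assume that $\pi_1,\pi_2,\pi_4$ have mean zero.

Then $U_{nm}$ is orthogonal to $U_{n'm'}$ unless each of $n',m'$ is within $r$ of $n$ or $m$. The Gram matrix of the $U_{nm}$ has bounded absolute row sums, so

$$\sum_{n,m}\langle\Psi,U_{nm}\rangle^2=O(1)$$

for every unit vector $\Psi$ in the $L^2$ space of one spike train. The same holds for the family $V_{nm}$ if $\pi_3$ has mean zero, and for the family $\pi_4(a_j^{-m})$ if $\pi_3=1$. In both cases, for unit vectors $\Psi,\Psi'$, the Cauchy–Schwarz inequality and (16) give

$$\Big|\sum_{n,m}A_{nm}\langle\Psi,U_{nm}\rangle\langle\Psi',V_{nm}\rangle\Big|=O(\lambda^{1/2}).$$

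So the integral operator $\mathcal Q$ with kernel $Q$ has norm $O(\lambda^{1/2})$.

Let $\mathbf Q$ be the matrix $(Q_{ij})$ with zero diagonal, and expand $\mathrm{tr}(\mathbf Q\mathbf Q^{\mathsf T})^2$. A term with four distinct indices has expectation $\mathrm{tr}(\mathcal Q\mathcal Q^*)^2\le\|\mathcal Q\|^2\|Q\|_2^2=O(\lambda)$. The other $O(N^3)$ terms have bounded expectation. Thus $\mathrm E\|\mathbf Q\|^4=O(N^3)$, and w.h.p. $\|\mathbf Q\|=o(N)$. The $O(\lambda^{1/2})$ remainders in (15) form a matrix whose Frobenius norm is w.h.p. $o(N)$. We collect all these matrices in $E$.

Now apply the expansion at time $p$. In network I, subtract the expansion at time $0$; the constants cancel by stationarity. For $i\ne j$ we obtain

$$J_{ij}/\lambda=J_0+M_{ij}+X_i+D_i+\tilde X_j+\tilde D_j+T_{ij}+E_{ij}.\tag{17}$$

Summing over $j\ne i$ gives (9), with $\omega(x)=J_0|x|+\sum_j(\tilde X_j+\tilde D_j)x_j$, up to the diagonal matrix with entries $-(X_i+D_i+\tilde X_i+\tilde D_i)$. These entries are $O(\sqrt N)$ in $L^4$, so their maximum is w.h.p. $o(N)$, and we absorb this matrix in $E$. This settles networks I and II.

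For network III, subtract the row means in (17). The terms $J_0$, $X_i$ and $D_i$ cancel. The row mean of $M$ gives the new $X_i$. The remaining row means consist of a common number, which is $O(\sqrt N)$ in $L^4$, and the vector

$$(T\mathbf 1+E\mathbf 1-\tilde X-\tilde D)/(N-1).$$

This vector has norm $o(\sqrt N)$ w.h.p., so it contributes a matrix of norm $o(N)$. The common number enters $\omega$, and the diagonal corrections are absorbed as before. ∎

### A.3 Proof of Lemma 1

We use the following bound of Chen and Shao (2004). If centered $r$-dependent variables $\chi_\mu$ have a sum of variance $V$, then the distribution function of $V^{-1/2}\sum\chi_\mu$ is within $C_rV^{-3/2}\sum\mathrm E|\chi_\mu|^3$ of the standard normal one. It extends to convergent infinite sums by truncation.

Given the trains in $B$, the variables $\chi_\mu=k_\mu\sum_{j\in B}h^\circ(a_i^\mu,a_j^\mu)$, $\mu\in I$, are centered and $r$-dependent. They are bounded by $|k_\mu|L_\mu$, where

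$$L_\mu=\max_a\Big|\sum_{j\in B}h^\circ(a,a_j^\mu)\Big|=O(\sqrt N)\quad\text{in every }L^q.$$

So the sum of their conditional third absolute moments is $O(N^{5/2})$ in $L^8$.

The conditional variance $V$ is a sum over $\mu$ of $3r$-dependent terms, each $O(N|k_\mu|)$ in $L^8$. Hence $\|V-\mathrm EV\|_8=O(N^{3/2})$. Different $j$ are uncorrelated and $k$ has bounded variation, so

$$\mathrm EV=|B|\Big(v\sum_\mu k_\mu^2+O(1)\Big)=(1+o(1))K|B|\sigma^2.$$

By Markov's inequality, with probability $1-O(N^{-2})$ the third moments sum to at most $N^{11/4}$ and $|V-\mathrm EV|\le N^{7/4}$. The quoted bound is then $O(N^{-1/4})$. ∎

### A.4 Proof of Lemma 2

Split $Z$ according to the monomials in (4) and the residue of $\mu$ modulo $r+1$. By convexity of the exponential it suffices to treat one piece, at the cost of a constant factor in $\zeta$. A piece is a sum of independent terms $k_\mu h_{SS'}\sum_{i\ne j}U_iV_j$. Here $U_i$ and $V_j$ are centered indicators of events of probability at most $f$, and different neurons are independent.

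Choose a uniformly random set $\Omega$ of neurons, and put $U=\sum_{i\in A\cap\Omega}U_i$ and $V=\sum_{j\in B\setminus\Omega}V_j$. Then $\sum_{i\ne j}U_iV_j$ is the mean of $4UV$ over $\Omega$. By Jensen's inequality it suffices to bound $\mathrm Ee^{\zeta UV}$ for fixed $\Omega$, and then $U$ and $V$ are independent.

Suppose that $|\zeta|s\le1$, and put $b=fs'\zeta^2$. Since $|\zeta U|\le1$, and $e^y\le1+y+y^2$ for $|y|\le1$, averaging over $V$ gives $\mathrm Ee^{\zeta UV}\le\mathrm Ee^{bU^2}$.

Hoeffding's lemma gives $\mathrm Ee^{yU}\le e^{sy^2/8}$. Averaging over a Gaussian $y$ yields $\mathrm Ee^{2bU^2}\le(1-bs)^{-1/2}\le\sqrt2$ when $bs\le1/2$. Also $\mathrm EU^4\le fs+3(fs)^2\le4(fs)^2$. Using $e^y\le1+ye^y$ and the Cauchy–Schwarz inequality, we obtain

$$\mathrm Ee^{bU^2}\le1+b\,(\mathrm EU^4)^{1/2}\big(\mathrm Ee^{2bU^2}\big)^{1/2}\le\exp(3f^2\zeta^2ss').$$

Multiplying over $\mu$ gives $\mathrm Ee^{\zeta Z}\le\exp\big(C\zeta^2ss'f^2\sum_\mu k_\mu^2\big)$. By (7) and (10), $f^2\sum_\mu k_\mu^2\le CK\sigma^2$ for large $N$. ∎
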